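# Masking and Swamping Breakdown of Univariate Outlier Identifiers: A Short Proof by Comparing Two Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contamination can make an outlier identifier overlook outliers (masking) or flag regular points (swamping). Wang and Serfling (2015) gave eight formulas for the corresponding breakdown points, four for scaled deviation outlyingness and four for centered rank outlyingness. We prove them all by comparing the population and sample intervals of nonoutliers. This takes three inequalities in the first case and three tail counts in the second. Five of the formulas were asserted only for breakdown "due to outliers". We prove these with the qualification made precise, as divergence of the estimates or swamping of the whole population interval, and we show that it cannot simply be dropped. The scaled deviation results allow arbitrary location and spread estimators. The rank results assume a continuous distribution $F$ and data with $0<F(X_i)<1$, and they match the original formulas up to rounding of ranks. The values for the standard estimators and the boxplot follow under the same qualification.

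*AMS Subject Classification:* Primary 62G35, Secondary 62G30

*Key words and phrases:* Outlier identification; Masking; Swamping; Breakdown point; Order statistics; Boxplot.

## 1 Introduction

A rule for identifying outliers is computed from the very data it is meant to screen. Bad observations can therefore make it accept outlying points or reject central ones. The masking breakdown point (MBP) and the swamping breakdown point (SBP) record how much of the sample must be replaced to produce an extreme failure of either kind. Each has a Type A version, in which the sample threshold is fixed, and a Type B version, in which the population threshold is fixed.

These measures adapt the replacement breakdown point of Donoho and Huber (1983). Davies and Gather (1993) introduced them for normal data. Becker and Gather (1999) related multivariate masking to breakdown of the underlying estimators, and Dang and Serfling (2010) studied masking nonparametrically. Serfling and Wang (2014) supplied a general framework. Wang and Serfling (2015), cited below as WS, applied it to *scaled deviation outlyingness* and *centered rank outlyingness*,

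$$\tilde O(x,F)=\frac{|x-\mu(F)|}{\sigma(F)}\qquad\text{and}\qquad O(x,F)=|2F(x)-1|.$$

Their main result, Propositions 5–12, evaluates all four measures for both functions.

The proof in WS is the only earlier one known to us. Four lemmas convert the measures into ordinary breakdown points of suprema and infima of outlyingness. A fifth splits the breakdown of such a statistic into events, which are then examined case by case. Four of the propositions are proved in this way, and the other four are left to analogy.

We use none of these lemmas or auxiliary statistics. The nonoutliers of the population form one interval, and those of the sample form another. Masking means that the sample interval is not contained in the population interval, and swamping means the reverse noninclusion. The observation that unifies the proof is that all four swamping formulas of WS describe a third relation, *disjointness*. Once the three relations are written down for arbitrary thresholds, Type A is obtained by varying one threshold and Type B by varying the other.

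The formulas are due to WS, and the elementary ingredients are classical. Tail counting is the usual route to the breakdown point of a quantile. Our treatment of trimmed means uses a finite-sample form of Cantelli's inequality (see Mallows and Richter, 1969). The related problem of moving a confidence limit across a fixed value is studied by Ke and Avella Medina (2026).

Section 2 gives the definitions, including a precise meaning for the restriction to breakdown "due to outliers", which WS impose informally. Section 3 states the results, and Section 4 applies them to the boxplot. The propositions are proved in the Appendix.

## 2 Background and definitions

Fix data $X=(X_1,\dots,X_n)$ with $n\ge2$. Let $\mathcal N_k$ be the set of samples $Y$ obtained by replacing at most $k$ entries of $X$. Order statistics are denoted by $Y_{1:n}\le\dots\le Y_{n:n}$.

### 2.1 The two intervals of nonoutliers

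Let $P_\gamma$ be the population nonoutlier region at threshold $\gamma\in(0,1)$. Let $I_\lambda(Y)$ be the sample nonoutlier region at threshold $\lambda\in(O_n^*,1)$, where $O_n^*$ is the least possible sample outlyingness.

**Scaled deviation.** Write $\mu=\mu(F)$ and $\sigma=\sigma(F)>0$. Let $\hat\mu=\hat\mu(Y)$ and $\hat\sigma=\hat\sigma(Y)\ge0$ be any real-valued statistics. Thresholds refer to $\tilde O/(1+\tilde O)$, so $O_n^*=0$ and

$$P_\gamma=[\mu-w,\ \mu+w],\qquad I_\lambda(Y)=[\hat\mu-\beta\hat\sigma,\ \hat\mu+\beta\hat\sigma].$$

Here $w=\sigma\gamma/(1-\gamma)$ and $\beta=\lambda/(1-\lambda)$ both range over $(0,\infty)$.

**Centered rank.** Let $F$ be continuous, and put $r=\lceil n(1-\lambda)/2\rceil$. The intervals are

$$P_\gamma=\{x:|2F(x)-1|\le\gamma\}=[a,b],\qquad I_\lambda(Y)=[Y_{r:n},\ Y_{n+1-r:n}].$$

Like WS, we take the sample interval closed: it is $\{x:|2\hat F_n(x)-1|\le\lambda\}$ with the point $Y_{n+1-r:n}$ adjoined. (Their upper rank is smaller by one when $n(1-\lambda)/2$ is an integer.) Here $O_n^*$ is $0$ for even $n$ and $1/n$ for odd $n$, so $r$ ranges over $1,\dots,\lfloor n/2\rfloor$.

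### 2.2 Masking and swamping robustness measures

Consider three events:

$$\text{(M)}\ \ I_\lambda(Y)\not\subset P_\gamma,\qquad \text{(S)}\ \ P_\gamma\not\subset I_\lambda(Y),\qquad \text{(D)}\ \ I_\lambda(Y)\cap P_\gamma=\emptyset.$$

In (M) some population outlier is masked. In (S) some population nonoutlier is swamped. In (D) all of them are swamped, which we call *complete swamping*. For any one of these events, $k$ replacements cause

- *Type A breakdown at $\lambda$* if, for every $\gamma$, some $Y\in\mathcal N_k$ realizes the event;
- *Type B breakdown at $\gamma$* if, for every $\lambda$, some $Y\in\mathcal N_k$ realizes the event.

The breakdown point is the least such $k\ge0$ divided by $n$, with $\min\emptyset=\infty$. We denote it by MBP, SBP or CSBP for (M), (S) or (D), and show the type as a superscript. Since the intervals grow with their thresholds, MBP and SBP are the measures defined in Section 2.2 of WS.

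The ordinary explosion breakdown point of a statistic $V$ is

$$\mathrm{RBP}(V)=n^{-1}\min\Big\{k:\ \sup_{Y\in\mathcal N_k}V(Y)=+\infty\Big\}.$$

### 2.3 Breakdown due to outliers

WS restrict their Propositions 6, 7, 8, 11 and 12 to breakdown due to outliers, without defining the phrase. We take its meaning from the events that they count.

1. Their swamping formulas count complete swamping. For Type A, their proof of Proposition 7 and Remark (c) on Proposition 11 send the whole sample interval arbitrarily far to one side. The count in Proposition 12 is that needed to put the whole sample on one side of $P_\gamma$.
2. Their Type B formulas for scaled deviation, Propositions 6 and 8, count only breakdown in which the estimates diverge. We mark this by a subscript "exp". It requires that, for each value of the varying threshold, the event be realized by samples in $\mathcal N_k$ with arbitrarily large $|\hat\mu|+\hat\sigma$.

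*Illustration.* It would not be enough to require that the replacement values be remote. Sample from the uniform law on $[-1,1]$ and use (Median, MAD), so that $\mu=0$ and $\sigma=1/2$. Replace every observation below $-1/2$ by a value $T>2$, however large. Almost surely, the fraction replaced tends to $1/4$, and the new median and MAD both tend to $1/2$. For $\gamma,\lambda<1/2$ we thus eventually have $\hat\mu\notin P_\gamma$ and $\mu\notin I_\lambda(Y)$. Hence the unrestricted $\mathrm{MBP}^{(B)}$ and $\mathrm{SBP}^{(A)}$ are at most $1/4+o(1)$, whereas the formulas of WS tend to $1/2$.

## 3 MBP and SBP results

### 3.1 Scaled deviation outlyingness

**Proposition 1** *For any data $X$, any statistics $\hat\mu$ and $\hat\sigma\ge0$, and all $\lambda,\gamma\in(0,1)$,*

$$\begin{aligned}
\text{(i)}\quad&\mathrm{MBP}^{(A)}(\lambda)=\min\{\mathrm{RBP}(|\hat\mu|),\ \mathrm{RBP}(\hat\sigma)\},\\
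\text{(ii)}\quad&\mathrm{MBP}^{(B)}_{\exp}(\gamma)=\min\{\mathrm{RBP}(|\hat\mu|),\ \mathrm{RBP}(\hat\sigma)\},\\
\text{(iii)}\quad&\mathrm{CSBP}^{(A)}(\lambda)=\mathrm{RBP}(|\hat\mu|-\beta\hat\sigma),\\
\text{(iv)}\quad&\mathrm{CSBP}^{(B)}_{\exp}(\gamma)=\mathrm{SBP}^{(B)}_{\exp}(\gamma)=\mathrm{RBP}\big(|\hat\mu|/(1+\hat\sigma)\big).
\end{aligned}$$

(v) *Moreover, $\mathrm{SBP}^{(A)}(\lambda)=0$ if and only if $|\hat\mu(X)-\mu|\ge\beta\hat\sigma(X)$. Also, $\mathrm{MBP}^{(B)}(\gamma)=0$ if and only if $|\hat\mu(X)-\mu|\ge w$, with strict inequality required when $\hat\sigma(X)=0$.*

**Remarks.** (a) Parts (i)–(iv) are Propositions 5–8 of WS, and (v) gives their cases of breakdown without replacements.

(b) The ratio in (iv) is unbounded exactly when $|\hat\mu|\to\infty$ and $\hat\sigma=o(|\hat\mu|)$ along some sequence of samples. This is the form used by WS. □

**Proposition 2** *Let $0\le\alpha<1/2$, $g=\lfloor n\alpha\rfloor$ and $h=n-2g$, and put*

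$$\rho=\frac{\beta^2}{1+\beta^2}=\frac{\lambda^2}{\lambda^2+(1-\lambda)^2}.$$

*For any data $X$, the quantities in Proposition 1, multiplied by $n$, are as follows.*

| $(\hat\mu,\hat\sigma)$ | (i), (ii) | (iii) | (iv) |
|---|---|---|---|
| $\alpha$-trimmed mean and SD | $g+1$ | $g+\lfloor h\rho\rfloor+1$ | $n-g$ |
| Median and MAD | $\lceil n/2\rceil$ | $\lceil n/2\rceil$ if $\lambda<1/2$; otherwise $\lfloor n/2\rfloor+1$ | $\lfloor n/2\rfloor+1$ |

The trimmed estimators are the mean and standard deviation, with divisor $h$, of the $h$ middle observations. The case $\alpha=0$ is (Mean, SD). A median of an even number of values is the average of the middle two.

### 3.2 Centered rank outlyingness

With $P_\gamma=[a,b]$, define the tail counts

$$t_\gamma=\max\big(\#\{i:X_i<a\},\ \#\{i:X_i>b\}\big),\qquad u_\gamma=\min\big(\#\{i:X_i\le a\},\ \#\{i:X_i\ge b\}\big).$$

Let $u_0$ be the smaller of $\#\{i:F(X_i)<1/2\}$ and $\#\{i:F(X_i)>1/2\}$. Write $x^+=\max(x,0)$.

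**Proposition 3** *Let $F$ be continuous and $0<F(X_i)<1$ for all $i$. For $\gamma\in(0,1)$ and $\lambda\in(O_n^*,1)$,*

$$\begin{aligned}
\text{(i)}\quad&\mathrm{MBP}^{(A)}(\lambda)=r/n&&\to(1-\lambda)/2,\\
\text{(ii)}\quad&\mathrm{MBP}^{(B)}(\gamma)=(\lfloor n/2\rfloor-t_\gamma)^+/n&&\to\gamma/2,\\
\text{(iii)}\quad&\mathrm{CSBP}^{(A)}(\lambda)=(n+1-r)/n&&\to(1+\lambda)/2,\\
\text{(iv)}\quad&\mathrm{CSBP}^{(B)}(\gamma)=(n-t_\gamma)/n&&\to(1+\gamma)/2,\\
\text{(v)}\quad&\mathrm{SBP}^{(A)}(\lambda)=(u_0+1-r)^+/n&&\to\lambda/2,\\
\text{(vi)}\quad&\mathrm{SBP}^{(B)}(\gamma)=u_\gamma/n&&\to(1-\gamma)/2.
\end{aligned}$$

*The arrows denote almost sure limits as $n\to\infty$ under independent sampling from $F$.*

**Remarks.** (a) Parts (i)–(iv) are Propositions 9–12 of WS, up to rounding of ranks. The hypothesis on the data holds almost surely for a sample from $F$, and always if $F$ has full support.

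(b) The limit in (ii) appears inconsistently in the version of WS that we cite. Their finite-sample formula and their numerical values agree with $\gamma/2$.

(c) Parts (v) and (vi) are the unrestricted swamping values, which WS attribute to inliers. Their cases of breakdown without replacements can also be read off. The value in (ii) vanishes if $X_{\lceil n/2\rceil:n}\notin[a,b]$. The value in (v) vanishes if $F^{-1}(1/2)\notin(X_{r:n},X_{n+1-r:n})$, and that in (vi) if $(a,b)\not\subset(X_{1:n},X_{n:n})$. □

### 3.3 Summary of the results

With the conventions of Section 2.3, parts (i)–(iv) have the following limits.

| | Mean, SD | Median, MAD | $\alpha$-trimmed | Centered rank |
|---|---|---|---|---|
| Masking, Type A | $0$ | $1/2$ | $\alpha$ | $(1-\lambda)/2$ |
| Masking, Type B | $0$ | $1/2$ | $\alpha$ | $\gamma/2$ |
| Complete swamping, Type A | $\rho$ | $1/2$ | $\alpha+(1-2\alpha)\rho$ | $(1+\lambda)/2$ |
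| Complete swamping, Type B | $1$ | $1/2$ | $1-\alpha$ | $(1+\gamma)/2$ |

## 4 Robustness of the boxplot

**The box.** The box is the centered rank interval with $\lambda=\gamma=1/2$. For both types, Proposition 3 gives the limits $1/4$ for masking and $3/4$ for complete swamping, as in WS. The limit for unrestricted swamping is $1/4$.

**The fences.** Fix $1\le q\le n/2$, and let $L=Y_{q:n}$ and $U=Y_{n+1-q:n}$. The fences $L-\beta(U-L)$ and $U+\beta(U-L)$ equal $\hat\mu\mp(1+2\beta)\hat\sigma$, where $\hat\mu=(L+U)/2$ and $\hat\sigma=(U-L)/2$. Population fences are formed likewise from two distinct quantiles. The proof of Proposition 1(i)–(iv) needs only that the multiplier and the population radius are positive and can be arbitrarily large. It therefore applies with $1+2\beta$ in place of $\beta$.

Put $B=\max_i|X_i|$. If $k<q$, then $L,U\in[-B,B]$, while $q$ replacements can send $U$ to infinity. If $k\le n-q$, then $L\le B$ and $U\ge-B$, so $|\hat\mu|\le B+\hat\sigma$. With $n+1-q$ replacements we can have $L=U\to\infty$. Thus (i) and (ii) equal $q/n$, and (iii) and (iv) equal $(n+1-q)/n$. In the limit this recovers the pairs $(1/4,3/4)$ for quartile fences and $(1/3,2/3)$ for the tertile fences proposed by WS.

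## Appendix

**Proof of Proposition 1.** Put $d=|\hat\mu-\mu|$ and $s=\hat\sigma$. The two intervals have radii $w$ and $\beta s$, and their centers are a distance $d$ apart. Hence

$$\text{(M)}\iff d+\beta s>w,\qquad\text{(S)}\iff d-\beta s>-w,\qquad\text{(D)}\iff d-\beta s>w.$$

Fix $k$. Below, "unbounded" means unbounded above on $\mathcal N_k$. For this purpose $d$ and $|\hat\mu|$ are interchangeable, since they differ by at most $|\mu|$.

(i) Event (M) can be realized for every $w$ if and only if $d+\beta s$ is unbounded, that is, if and only if $d$ or $s$ is unbounded.

(ii) Breakdown requires by definition that $d+s$ be unbounded. Conversely, along a sequence with $d+s\to\infty$, event (M) eventually holds for each $\beta$.

(iii) Event (D) can be realized for every $w$ if and only if $d-\beta s$ is unbounded.

(iv) If $d/(1+s)\to\infty$ along a sequence, then $d-\beta s\to\infty$ for each $\beta$. This gives breakdown for (D), and breakdown for (D) implies breakdown for (S). Conversely, given breakdown for (S), take $\beta=j$ and a sample with $d+s>j$ and $s<(d+w)/j$. As $j\to\infty$, these inequalities force $d\to\infty$ and $s/d\to0$, so $d/(1+s)\to\infty$.

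(v) Take $Y=X$. Event (S) holds for all $w>0$ if and only if $d\ge\beta s$. Event (M) holds for all $\beta>0$ if and only if $d>w$, or $d=w$ and $s>0$. □

**Proof of Proposition 2.** Put $B=\max_i|X_i|$. Let $Y^T$ be $X$ with $k$ fixed entries replaced by $T$, where $T\to\infty$. We show that each $k$ falls into one of three cases.

1. Both estimators are bounded on $\mathcal N_k$.
2. For some $c\in(0,\infty)$, we have $|\hat\mu|\le B+c\hat\sigma$ on $\mathcal N_k$, while $\hat\mu\to\infty$ and $\hat\mu/\hat\sigma\to c$ along $Y^T$.
3. For large $T$, $\hat\mu(Y^T)=T$ and $\hat\sigma(Y^T)=0$.

By Proposition 1, none of the breakdowns (i)–(iv) occurs in case 1, and all occur in case 3. In case 2, (i) and (ii) occur, (iv) does not, and (iii) occurs exactly when $\beta<c$.

*Trimmed mean and SD.* For $k\le g$, all retained values lie in $[-B,B]$, which is case 1. For $k\ge n-g$ we have case 3. Otherwise put $j=k-g$, so that $0<j<h$, and let $Z_1\le\dots\le Z_h$ be the retained values. Then $Z_{h-j}=Y_{n-k:n}\le B$. Let $e_i=\mathbf 1\{i\le h-j\}$, with average $\bar e$. The Cauchy–Schwarz inequality gives

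$$(h-j)(\hat\mu-B)\le\sum_{i=1}^h e_i(\hat\mu-Z_i)=\sum_{i=1}^h(e_i-\bar e)(\hat\mu-Z_i)\le\sqrt{j(h-j)}\;\hat\sigma.$$

By reflection, the same bound holds with $-\hat\mu$ in place of $\hat\mu$. In $Y^T$ exactly $j$ retained values equal $T$, so $\hat\mu/T\to j/h$ and $\hat\sigma/T\to\sqrt{j(h-j)}/h$. This is case 2 with $c=\sqrt{j/(h-j)}$, and $\beta<c$ is equivalent to $j>h\rho$.

*Median and MAD.* For $k<n/2$, a majority of the values lie in $[-B,B]$. Then $|\hat\mu|\le B$ and $\hat\sigma\le2B$, which is case 1. For $k>n/2$ we have case 3. For $k=n/2$, the two middle values $L\le U$ satisfy $L\le B$ and $U\ge-B$. Every absolute deviation from the median is at least $(U-L)/2$, so

$$|\hat\mu|\le B+(U-L)/2\le B+\hat\sigma.$$

Along $Y^T$, both $\hat\mu/T$ and $\hat\sigma/T$ tend to $1/2$. This is case 2 with $c=1$. □

**Proof of Proposition 3.** One replacement changes the number of observations in a given tail by at most one, and any observation can be moved into or out of that tail. Comparing the endpoints of $[Y_{r:n},Y_{n+1-r:n}]$ and $[a,b]$ therefore gives the following.

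| Event | Equivalent condition on $Y$ | Fewest replacements |
|---|---|---|
| (M) | $(-\infty,a)$ or $(b,\infty)$ contains at least $r$ values | $(r-t_\gamma)^+$ |
| (D) | $(-\infty,a)$ or $(b,\infty)$ contains at least $n+1-r$ values | $(n+1-r-t_\gamma)^+$ |
| (S) | $(-\infty,a]$ or $[b,\infty)$ contains at most $r-1$ values | $(u_\gamma+1-r)^+$ |

By definition, the Type A counts are the maxima of the last column over $\gamma$. Since $0<F(X_i)<1$, we have $t_\gamma=0$ for $\gamma$ near $1$. As $\gamma\downarrow0$, the closed tails increase to $\{F<1/2\}$ and $\{F>1/2\}$, so $u_\gamma$ increases to $u_0$. This proves (i), (iii) and (v).

The Type B counts are the maxima over $r\in\{1,\dots,\lfloor n/2\rfloor\}$. They are attained at $r=\lfloor n/2\rfloor$ for (M), and at $r=1$ for (D) and (S). This proves (ii), (iv) and (vi).

Finally, $r/n\to(1-\lambda)/2$. By the strong law of large numbers, $t_\gamma/n$ and $u_\gamma/n$ tend to $(1-\gamma)/2$, and $u_0/n$ tends to $1/2$. □
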